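\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\sP}{\mathsf P}
\newcommand{\ex}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Round Complexity of Differentially Private\\
Federated Learning with Secure Aggregation and Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private federated learning, secure aggregation lets the clients share the work of adding noise, and local optimization steps are meant to save communication. It has been unclear how many rounds can be saved without losing accuracy. We determine this up to logarithmic factors for high-dimensional convex learning under concentrated differential privacy, when a fixed fraction above one half of the clients may collude with the server. With $n$ i.i.d.\ records per client and a Lipschitz, $\beta$-smooth loss, excess risk $\alpha$ takes $\tilde\Theta\big(1+\sqrt{\min\{\beta,1/\alpha\}/(n\alpha)}\big)$ rounds. Our algorithm attains the optimal risk of a trusted curator whenever a constant fraction of the clients is honest. For smooth losses in the cross-silo regime it needs only polylogarithmically many rounds. Our lower bound holds for all protocols, with no limit on local computation, client memory or message length. It rests on a new hybrid inequality for interactive protocols with private channels.
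\end{abstract}

\section{Introduction}

Federated learning (FL; \citealp{mcmahan}) trains a model on data that stay with $N$ clients. Differential privacy (DP) protects the individual records, and secure aggregation (SecAgg; \citealp{bonawitz}) shows the server only the sum of the clients' messages, so that each client needs to add only a share of the noise. Every round of SecAgg is expensive. One would therefore like the clients to do more work locally and to communicate less often.

\citet{heikkila} studies this combination under sample-level DP and reports large empirical gains from local steps. That paper observes that the available convergence theory predicts no gain, and asks when local steps improve utility. Behind this lies a question that does not depend on any particular optimizer:
\begin{quote}
\emph{How many rounds of SecAgg does private learning need, if each client may do anything it likes with its $n$ records between the rounds?}
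\end{quote}

Both directions present a difficulty. A client that optimizes locally for a long time produces an update with high sensitivity, which calls for more noise. A lower bound, in turn, has to allow for clients that use the aggregator to exchange keys and then compute on secret-shared data.

We answer the question for convex learning from i.i.d.\ data. For a $1$-Lipschitz, $\beta$-smooth loss on the unit ball and target excess risk $\alpha$, the answer is governed by
\begin{equation}\label{eq:R0}
R_0=\sqrt{\frac{\min\{\beta,1/\alpha\}}{n\alpha}},
\end{equation}
where $\beta=\infty$ stands for a nonsmooth loss.

\paragraph{Our Contribution}
\begin{itemize}
\item We give a private protocol with $O(R_0+\log^2(1/\alpha))$ rounds (Theorem~\ref{thm:upper}). If a constant fraction of the clients is honest, it reaches the optimal risk of centralised DP up to a constant factor. The leading term in its round count is $\sqrt n$ times smaller than for accelerated private gradient methods. For $\beta=O(1)$ and $N\le n$, it uses $O(\log^2(Nn))$ rounds.
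\item We prove that $\Omega(R_0/\log^{3/2}N)$ rounds are necessary in high dimension, if privacy must hold when only $\gamma N$ clients are honest, for a fixed $\gamma<1/2$ (Theorems~\ref{thm:lower} and~\ref{thm:main}). The bound covers every protocol with a R\'enyi DP guarantee. It is caused by privacy, since messages may be long enough to carry all the data.
\item We prove a hybrid inequality for interactive protocols (Lemma~\ref{lem:hybrid}). It bounds the effect of changing the input distributions of many parties by the effects of changing one at a time, all measured from the same starting distribution.
\end{itemize}

\section{Related Work}\label{sec:related}

Local steps with distributed noise are considered by \citet{noble} and \citet{heikkila}. We add noise once, after the local optimization, and do not use their per-step accounting. \citet{cjmp} study private convex optimization with a shuffler. Without an aggregator, \citet{lowy} find the optimal risk, and \citet{gao} attain it in $\tilde O(\sqrt{\beta/\alpha})$ rounds for smooth losses and $\tilde O(1/\alpha)$ rounds for nonsmooth ones. \citet{gao} allow heterogeneous clients, which we do not. They leave a rigorous round lower bound for private algorithms open.

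Without privacy, a $\sqrt n$ saving appears in the distributed variance reduction method of \citet{lee}, who prove a matching bound for a class of first-order methods. \citet{arjevani} prove multi-round lower bounds under a structural assumption on the iterates, and suggest accelerating the clients' Moreau envelopes. Our algorithm combines that suggestion with proximal local problems \citep{dane,fedprox}, control variates \citep{svrg}, stability (\citealp{ssss}; see \citealp{yuan} for its use with proximal FL) and localization \citep{fkt}. What is new in the upper bound is that the full saving is compatible with the optimal private risk.

For local DP, \citet{stu} prove round lower bounds for a restricted class of algorithms, \citet{dagan} show that convex learning needs interaction, and \citet{jmr} use pointer chasing \citep{nw} to separate different numbers of rounds. For collusion-robust shuffling and for multi-server DP, the lower bounds of \citet{bcjm}, \citet{cu} and \citet{cy} concern non-interactive protocols. From \citet{bcjm} we take the idea of using two groups of uninformative clients. Our hard loss combines a chain as in \citet{arjevani} with the maximum over a random subset of a code from \citet{feldman}. We know of no earlier multi-round lower bound for convex learning that covers arbitrary private use of an aggregator.

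Some assumption on collusion is needed for such a bound. With an honest majority, two rounds of shuffling can securely evaluate any finite functionality \citep{bhns}, and with no collusion one round is enough \citep{begi}. SecAgg implements a shuffler by summing histograms.

\section{Background}

\begin{assumption}\label{ass}
Each of $N$ clients holds $n$ records, all drawn independently from an unknown distribution $\mathcal D$. For every record $z$, the loss $f(\cdot;z):\R^d\to\R$ is convex, $1$-Lipschitz and $\beta$-smooth, where $\beta\in(0,\infty]$. The model lies in the Euclidean unit ball $\W$.
\end{assumption}

We write $F(w)=\E_{z\sim\mathcal D}f(w;z)$, fix a minimiser $w^*$ of $F$ on $\W$, and call $\ex(w)=F(w)-F(w^*)$ the excess risk. The constants $c,C>0$ may change from line to line.

\begin{defn}[SecAgg protocol]\label{def:protocol}
In each of $R\ge1$ rounds, the server sends each client a message from a finite set, each client chooses an element of a finite abelian group, and the server receives the sum of these elements. At the end the server outputs $\hat w\in\W$. The parties have independent private coins, unlimited computation and unlimited memory. The protocol may depend on $f$ but not on $\mathcal D$.
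\end{defn}

\subsection{Differential Privacy}

Two data sets are neighbours if they differ by replacing one record. A mechanism is $\rho$-zCDP \citep{bs} if, for every $a>1$, the R\'enyi divergence of order $a$ between its outputs on neighbours is at most $a\rho$. We use the following facts from that paper. The guarantee implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. It survives post-processing, and $\rho$ adds up under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.

\subsection{Trust Model}

All parties follow the protocol, but the server may pool its information with all but $h\ge1$ of the clients. The view of a set of parties consists of their inputs, coins and received messages.

\begin{defn}\label{def:private}
A protocol is \emph{$(h,\rho)$-private} if, for every set $H$ of $h$ clients, the joint view of the server and the clients outside $H$ is $\rho$-zCDP with respect to the records held in $H$.
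\end{defn}

The lower bound uses only the consequence that the Kullback--Leibler (KL) divergence between neighbouring views is at most $\rho$. It therefore also applies to pure DP and to R\'enyi DP of any single order.

Our accuracy benchmark is
\[
\alpha_0=\frac1{\sqrt{Nn}}+\alpha_{\rm p},\qquad \alpha_{\rm p}=\frac1n\sqrt{\frac{d}{\rho Nh}}.
\]
For $h=\Omega(N)$ and $\rho\asymp\varepsilon^2/\log(1/\delta)$, this is the optimal rate of a trusted curator \citep{bftt}. For $h=1$ it is the rate of \citet{lowy}.

\section{Saving Rounds with Local Optimization}\label{sec:upper}

We describe the algorithm with real vectors and Gaussian noise. Appendix~\ref{app:finite} converts it to finite groups. Until the proof of Theorem~\ref{thm:upper} we assume $\beta<\infty$.

A \emph{block} consists of $n'$ records from each of $N'$ working clients. It has $b=N'n'$ records and \emph{share} $p=b/(Nn)$. Suppose that a block is used in $T$ rounds, and that in each of them every working client computes a vector in $\W$ with sensitivity $s$. To form a \emph{noisy average}, all $N$ clients add $\mathcal N(0,\sigma^2I)$ noise with $\sigma^2=Ts^2/(2\rho h)$, the other clients starting from the zero vector. The server divides the sum by $N'$. The error has mean zero and second moment
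\begin{equation}\label{eq:noise}
dN\sigma^2/N'^2=\tfrac12\,T(sn')^2\,\alpha_{\rm p}^2/p^2 .
\end{equation}

The basic step of the algorithm is a \emph{stage}. It takes a fresh block, a public anchor $y\in\W$, a public estimate $g$ of $\nabla F(y)$, a centre $u\in\R^d$, and parameters $\lambda\ge\mu>0$. Define
\[
\tilde f(w;z)=f(w;z)-\ip{\nabla f(y;z)-g}{w},\qquad
\tilde F(w)=\E_z\tilde f(w;z)=F(w)+\ip{g-\nabla F(y)}{w}.
\]
Let $\tilde f_i$ be the average of $\tilde f$ over the records of client $i$ in the block. On receiving a point $x$, this client solves the local problem
\begin{equation}\label{eq:local}
w_i(x)=\argmin_{w\in\W}\ \tilde f_i(w)+\tfrac\lambda2\|w-x\|^2 .
\end{equation}
Replacing a record changes this $\lambda$-strongly convex objective by a $4/n'$-Lipschitz function. Hence $w_i(x)$ has sensitivity $s=4/(n'\lambda)$.

The server minimises $G(x)=\min_{w_1,\dots,w_{N'}\in\W}\Psi(x,w_1,\dots,w_{N'})$ over $\R^d$, where
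\[
\Psi=\frac1{N'}\sum_i\Big(\tilde f_i(w_i)+\tfrac\lambda2\|w_i-x\|^2\Big)+\tfrac\mu2\|x-u\|^2 .
\]
The function $G$ is an average of Moreau envelopes plus a quadratic. It is $\mu$-strongly convex and $2\lambda$-smooth, with
\[
\nabla G(x)=\lambda\Big(x-\frac1{N'}\sum_iw_i(x)\Big)+\mu(x-u).
\]
Each noisy average of the $w_i(x)$ thus gives an unbiased gradient. Starting from $u$, the server runs $T=\lceil12\sqrt{\lambda/\mu}\rceil$ steps of the accelerated method in Appendix~\ref{app:acc}, obtains $x_T$, and returns
\[
u^+=u+(1+\mu/\lambda)(x_T-u).
\]

Let $(x^\circ,w_1^\circ,\dots,w_{N'}^\circ)$ minimise $\Psi$, and let $\bar w$ be the average of the $w_i^\circ$. The next lemma says that $\bar w$ is a good model and that $u^+$ is close to it.

\begin{lem}\label{lem:stage}
Fix $y,g,u$ and $v\in\W$, and put $\bar\ex=\E\frac1{N'}\sum_i\ex(w_i^\circ)$. Then
\[
\E\Big[\frac1{N'}\sum_i\tilde F(w_i^\circ)+\mu\|u^+-\bar w\|^2\Big]
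\le\tilde F(v)+\frac\mu2\|u-v\|^2+\frac{8\beta}{n'\lambda}\big(\bar\ex+\ex(y)\big)+\frac{C\alpha_0^2}{p^2\mu}.
\]
\end{lem}

\begin{proof}
\emph{Generalization.} Replace a record $z$ of client $i$ by an independent copy $z'$, and mark the new minimiser with primes. Let
\[
X=\tilde f(w_i';z)-\tilde f(w_i^\circ;z)+\tilde f(w_i^\circ;z')-\tilde f(w_i';z').
\]
Both objectives are a convex function plus the same quadratic. Adding their optimality inequalities and applying Cauchy--Schwarz gives
\[
\frac Xb\ge\frac\lambda{N'}\|(w_i'-w_i^\circ)-(x'-x^\circ)\|^2+\mu\|x'-x^\circ\|^2\ge\frac{\|w_i'-w_i^\circ\|^2}{N'/\lambda+1/\mu}.
\]
Write $a(w,z)=\|\nabla f(w;z)-\nabla f(y;z)\|$. The terms with $g$ cancel in $X$, so convexity gives $X\le(a(w_i',z)+a(w_i^\circ,z'))\|w_i'-w_i^\circ\|$. Therefore
\[
X\le\big(a(w_i',z)+a(w_i^\circ,z')\big)^2\Big(\frac1{n'\lambda}+\frac1{b\mu}\Big).
\]
By the symmetry between $z$ and $z'$,
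\[
\E[\tilde F(w_i^\circ)-\tilde f_i(w_i^\circ)]=\tfrac12\E X\le2\,\E a(w_i^\circ,z')^2\Big(\frac1{n'\lambda}+\frac1{b\mu}\Big).
\]
For $w\in\W$, smoothness and the optimality of $w^*$ imply
\[
\E_z\|\nabla f(w;z)-\nabla f(w^*;z)\|^2\le2\beta\big(\ex(w)-\ip{\nabla F(w^*)}{w-w^*}\big)\le2\beta\ex(w).
\]
Since $z'$ is independent of $w_i^\circ$, we get $\E a(w_i^\circ,z')^2\le\min\{4,\,4\beta(\E\ex(w_i^\circ)+\ex(y))\}$.

Now compare the minimum of $\Psi$ with $\Psi(v,v,\dots,v)$. As $\lambda\ge\mu$, the quadratic terms at the minimiser sum to at least $\frac\mu4\|\bar w-u\|^2$. Hence
\begin{equation}\label{eq:gen}
\E\Big[\frac1{N'}\sum_i\tilde F(w_i^\circ)+\frac\mu4\|\bar w-u\|^2\Big]\le\tilde F(v)+\frac\mu2\|u-v\|^2+\frac{8\beta}{n'\lambda}\big(\bar\ex+\ex(y)\big)+\frac8{b\mu}.
\end{equation}

\emph{Optimization.} The condition $\nabla G(x^\circ)=0$ reads $\bar w=u+(1+\mu/\lambda)(x^\circ-u)$. Thus $\|u-x^\circ\|\le\|u-\bar w\|$ and $\|u^+-\bar w\|\le2\|x_T-x^\circ\|$. By \eqref{eq:noise}, the gradient noise has second moment $\nu^2=8T\alpha_{\rm p}^2/p^2$. Given the block, strong convexity and Lemma~\ref{lem:acc} yield
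\[
\mu\,\E\|u^+-\bar w\|^2\le8\,\E[G(x_T)-G(x^\circ)]\le\frac{32\lambda}{T^2}\|u-\bar w\|^2+\frac{2T\nu^2}\lambda\le\frac\mu4\|u-\bar w\|^2+\frac{C\alpha_{\rm p}^2}{p^2\mu}.
\]
Combine this with \eqref{eq:gen} and $1/b\le\alpha_0^2/p$.
\end{proof}

The lemma allows $\lambda$ to be of order $\beta/n$, so the server's problem is $n$ times smoother than the original one. The point $u^+$ may still be too noisy to serve as a model. We remove this noise by repeating the stage with increasing $\mu$, which takes fewer and fewer rounds.

\begin{thm}\label{thm:upper}
Let $1\le h\le N$, $\rho>0$ and $\alpha_0\le\alpha\le1/2$. Under Assumption~\ref{ass}, there is an $(h,\rho)$-private SecAgg protocol with $\E\ex(\hat w)\le C\alpha$ that uses at most $C(R_0+\log^2(1/\alpha))$ rounds, where $C$ is universal. Each client sends one $d$-dimensional vector per round.
\end{thm}

\begin{proof}
If $\beta>1/\alpha$, replace each loss by its Moreau envelope $\min_v f(v;z)+\|v-w\|^2/(2\alpha)$. This is convex, $1$-Lipschitz and $1/\alpha$-smooth, and it lies between $f-\alpha/2$ and $f$. We may thus assume $\beta\le1/\alpha$.

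\emph{The protocol.} Let $L=\lceil2\log_2(1/\alpha)\rceil\le\log_2(Nn)+1$. For $1\le k\le L$ and $0\le j\le L$, form disjoint blocks by taking a fraction $1/(3k^2(j+1)^2)$, rounded down, of each client's records if $n\ge N$, and of the clients otherwise. The fractions sum to less than one. All blocks are nonempty once $Nn$ exceeds a universal constant, and below that constant the theorem is trivial. Block $(k,j)$ has $p\ge1/(6k^2(j+1)^2)$ and $n'\ge pn$.

Start with $y=0$, and run the following epoch for $k=L,L-1,\dots,1$.
\begin{enumerate}
\item Let $g$ be the noisy average of the clients' mean gradients at $y$ on block $(k,0)$, with $T=1$ and $s=2/n'$.
\item Set $u_1=0$. For $j=1,\dots,L$, obtain $u_{j+1}$ by running a stage on block $(k,j)$ with centre $u_j$ and
\[
\mu_j=2^{k+j}\alpha,\qquad\lambda_j=\max\{\mu_j,\,160\beta j^2/n'\}.
\]
\item Replace $y$ by the projection $y^+$ of $u_{L+1}$ onto $\W$.
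\end{enumerate}
The output is the final $y$.

\emph{Privacy.} Apart from their own data and coins, the parties outside $H$ see only the sums over $H$. Each sum is a function of the current block and of public values, plus fresh $\mathcal N(0,h\sigma^2I)$ noise. A record is used only in the $T$ rounds of its block, and each of these costs $s^2/(2h\sigma^2)=\rho/T$.

\emph{Rounds.} Stage $(k,j)$ takes at most $13+Ckj^22^{-(k+j)/2}\sqrt{\beta/(n\alpha)}$ rounds. The total is $O(L^2+R_0)$.

\emph{Risk.} Consider epoch $k$, and let $e=g-\nabla F(y)$. By \eqref{eq:noise}, $\E\|e\|\le Ck^2\alpha$. For $w\in\W$ we have $\ex(w)\le\tilde F(w)-\tilde F(w^*)+2\|e\|$. Put $v_1=w^*$, let $v_{j+1}$ be the point $\bar w$ of stage $j$, and let $\bar\ex_j$ be the expectation of $\bar\ex$ for that stage. Define
\begin{align*}
\Phi_j&=\E\big[\tilde F(v_j)-\tilde F(w^*)+\tfrac{\mu_j}2\|u_j-v_j\|^2+2\|e\|\big],\\
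S&=\Phi_1+\sum_{j=1}^L\Big(\frac{\bar\ex_j+\E\ex(y)}{20j^2}+\frac{Ck^4j^4\alpha}{2^{k+j}}\Big).
\end{align*}
Block $(k,j)$ is independent of $(y,g,u_j,v_j)$, so Lemma~\ref{lem:stage} applies with $v=v_j$. Together with Jensen's inequality and $\mu_{j+1}/2=\mu_j$, it bounds both $\Phi_{j+1}$ and $\bar\ex_j$ by $\Phi_j$ plus the $j$th summand of $S$. Hence all these quantities are at most $S$. Since $\Phi_1\le C2^k\alpha$ and $\sum_j1/(20j^2)\le1/12$, we get
\[
S\le\tfrac1{12}\big(S+\E\ex(y)\big)+C2^k\alpha,\qquad\text{so}\qquad S\le\tfrac1{11}\E\ex(y)+C2^k\alpha .
\]
The Lipschitz property and $\mu_{L+1}\ge1/\alpha$ give
\[
\E\ex(y^+)\le\E\big[\ex(v_{L+1})+\|u_{L+1}-v_{L+1}\|\big]\le\Phi_{L+1}+\frac1{2\mu_{L+1}}\le\tfrac1{11}\E\ex(y)+C2^k\alpha .
\]
After all epochs, the risk is at most $11^{-L}\ex(0)+C\alpha\sum_k2^k11^{1-k}=O(\alpha)$.
\end{proof}

\section{A Lower Bound for All Protocols}\label{sec:lower}

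We work in a more general model, in which every pair of parties has a private channel and messages are sent in $T$ synchronous \emph{steps}.

An $R$-round SecAgg protocol can be run in this model with $T=2R$. In the first step of a round, the server sends its messages, and each client sends every other client an independent uniform mask. In the second step, each client sends the server its group element, plus the masks it received, minus the masks it sent. To the parties outside $H$, the masked values of $H$ are uniform subject to their sum. Their view is therefore a post-processing of their original view, and privacy is preserved.

Inputs in this section come from finite sets, so we may take the coins to be finite as well. Let $\omega_i$ be the input and coins of party $i$. Write $V_S$ for the view of a set $S$, $V_{-S}$ for the view of its complement, and $S+j$ for $S\cup\{j\}$. A superscript $t$ denotes the view after $t$ steps. We write $\TV(V;\sP,\sP')$ for the total variation distance between the laws of $V$ under $\omega\sim\sP$ and $\omega\sim\sP'$.

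We use the standard \emph{rectangle property}, which follows by induction on the steps. For a possible value $v$, the event $V_{-H}=v$ fixes $\omega_{-H}$ and otherwise says exactly that $\omega_H\in\mathcal R_H(v)$. Here $\mathcal R_H(v)$ is the set of all $\omega_H$ for which $H$ produces the outgoing messages recorded in $v$ when it is fed the incoming ones. This set depends only on the messages that cross the boundary of $H$. It does not depend on those that enter $H$ in the last step.

\subsection{Changing Many Inputs at Once}

An ordinary hybrid argument changes the $j$th input after the first $j-1$ have been changed. That does not help us, because the earlier changes may tell the protocol where to look. In the next lemma, every change is measured against the original distribution.

\begin{lem}\label{lem:hybrid}
Let $A$, $B$ and $J=\{1,\dots,k\}$ be disjoint sets of parties. Let $\sP=\bigotimes_i\sP_i$ be a product law for $\omega$, and let $\sP_j'\ll\sP_j$ for $j\in J$. Let $\sP^j$ be $\sP$ with only the factor $\sP_j$ replaced by $\sP_j'$, and let $\sP^J$ have all $k$ factors replaced. Then
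\[
\TV(V_{-(B\cup J)};\sP^J,\sP)\le\sum_{j\in J}\Big(\TV(V_{-(A+j)};\sP^j,\sP)+\TV(V_{-(B+j)};\sP^j,\sP)\Big).
\]
\end{lem}

\begin{proof}
We move from $\sP$ to $\sP^J$ by reweighting and resampling, in the spirit of annealed importance sampling \citep{neal}, and we discard mass whenever a marginal becomes too large.

Let $\sP^{[j]}$ have the first $j$ factors replaced, and let $Y_j=V_{-(A\cup\{1,\dots,j\})}$. For a state $\omega$ in the support of $\sP$, put $\mathcal R=\mathcal R_{B+j}(V_{-(B+j)}(\omega))$ and
\[
\ell_j(\omega)=\frac{(\sP_B\otimes\sP_j')(\mathcal R)}{(\sP_B\otimes\sP_j)(\mathcal R)}.
\]
This is the likelihood ratio of $V_{-(B+j)}$ under $\sP^j$ against $\sP$. Where $\ell_j>0$, let $K_j$ be the Markov kernel that redraws $\omega_{B+j}$ from $\sP_B\otimes\sP_j'$ conditioned on $\mathcal R$. The rectangle property gives three facts.
\begin{enumerate}
\item[(a)] $K_j$ leaves $V_{-(B+j)}$ unchanged.
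\item[(b)] $(\ell_j\sP^{[j-1]})K_j=\sP^{[j]}$ and $(\ell_j\sP)K_j=\sP^j$.
\item[(c)] The value of $Y_{j-1}$ determines both $\ell_j$ and the law of $Y_j$ after $K_j$ is applied.
\end{enumerate}
For (c), note that $Y_{j-1}$ contains the view of $B+j$, and hence all messages that cross its boundary. These messages and the redrawn $\omega_{B+j}$ determine the new view of $B+j$, while all other views stay fixed.

Let $r_j=\min\{1,\sP(Y_j=y)/\sP^j(Y_j=y)\}$, evaluated at $y=Y_j(\omega)$, with $r_j=1$ if the denominator is zero. Define sub-probability measures by
\[
\nu_0=\sP,\qquad\nu_j'=(\min\{1,\ell_j\}\,\nu_{j-1})K_j,\qquad\nu_j=r_j\nu_j'.
\]
By (b) and induction, $\nu_j\le\sP^{[j]}$.

We claim that the $Y_j$-marginal of $\nu_j$ is at most that of $\sP$. Suppose this holds for $j-1$. By (c), the $Y_j$-marginal of $\nu_j'$ is then at most that of $(\ell_j\sP)K_j=\sP^j$. Multiplying by $r_j$ proves the claim for $j$.

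These two marginal bounds show that the mass lost between $\nu_{j-1}$ and $\nu_j$ is at most
\[
\E_{\sP}(1-\ell_j)_++\E_{\sP^j}(1-r_j)=\TV(V_{-(B+j)};\sP^j,\sP)+\TV(Y_j;\sP^j,\sP).
\]
Since $Y_j$ is a function of $V_{-(A+j)}$, this is at most the $j$th summand in the statement.

Finally, the $V_{-(B\cup J)}$-marginal of $\nu_k$ is at most that of $\sP$ by (a), and at most that of $\sP^J$ because $\nu_k\le\sP^J$. The distance between these two laws is therefore at most the total mass lost.
\end{proof}

\subsection{The Hard Learning Problem}

Fix $\gamma<1/2$. From now on, constants may depend on $\gamma$. Assume $h\le\gamma N$ and $R\le N$, with $N$ sufficiently large. Put $\kappa=1-2\gamma$, $\tau=\lceil\log_2N\rceil$ and $T=2R$.

Let $Q$ be the least power of two above $(T+1)\tau$, and let $\Lambda$ be the least power of two that is at least $12\tau n/\kappa$. Set $m=\max\{Q,\Lambda\}$ and $K=m/Q$. Choose the least even $M$ for which
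\begin{equation}\label{eq:eta}
\eta:=\frac1M+\sqrt{\frac{\tau\rho}M}\le\frac1{16Q\,(9N^3)^T}.
\end{equation}
Then $\log M\le C(R\log N+\log(1+\rho))$. Let $\zeta=1/(16Q)$ and $d_0=\lceil5\zeta^{-2}\log M\rceil$. Hoeffding's inequality for random sign vectors gives unit vectors $\phi(1),\dots,\phi(M)\in\R^{d_0}$ with $|\ip{\phi(u)}{\phi(v)}|\le\zeta$ for $u\ne v$.

There are $K$ chains, each with $Q$ nodes $(c,l)$, where $1\le c\le K$ and $0\le l<Q$. The model has a block $w_{c,l}\in\R^{d_0}$ for each node, so it needs $md_0$ coordinates. Node $(c,l)$ has \emph{type} $((c-1)Q+l)\bmod\Lambda$. Nodes with $l\ge1$ are called \emph{links}.

A record consists of a type and, for each link of that type, a partial map $\sigma_{c,l}$ from $[M]$ to $[M]$, which we call a \emph{table}. Its loss is $f=\sqrt{\Lambda/m}\,\sum\psi_{c,l}$, summed over the $m/\Lambda$ nodes of its type, where
\begin{align*}
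\psi_{c,0}(w)&=-\tfrac14\ip{\phi(1)}{w_{c,0}},\\
\psi_{c,l}(w)&=\tfrac12\max\Big(\{0\}\cup\big\{\ip{\phi(u)}{w_{c,l-1}}-\ip{\phi(\sigma_{c,l}(u))}{w_{c,l}}:u\in\operatorname{dom}\sigma_{c,l}\big\}\Big).
\end{align*}
Each term is convex and $1$-Lipschitz, and terms of the same type use disjoint blocks. Thus $f$ is convex and $1$-Lipschitz.

The data distribution is specified by a permutation $\pi_{c,l}$ of $[M]$ for each link. A record has a uniform type. Each of its tables is the corresponding $\pi_{c,l}$ with every entry erased independently with probability $1/2$. We draw the permutations independently and uniformly, and define the pointers
\[
\theta_{c,0}=1,\qquad\theta_{c,l}=\pi_{c,l}(\theta_{c,l-1}).
\]

\begin{lem}\label{lem:geometry}
For all permutations, $F(w^*)\le-3/(16Q\sqrt\Lambda)$, and every $w$ satisfies
\[
F(w)\ge-\frac1{4\sqrt{\Lambda m}}\sum_c\ip{\phi(\theta_{c,Q-1})}{w_{c,Q-1}}.
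\]
\end{lem}

\begin{proof}
We have $F=(\Lambda m)^{-1/2}\sum_{c,l}\E\psi_{c,l}$. At the unit vector with blocks $w_{c,l}=\phi(\theta_{c,l})/\sqrt m$, the first term of each chain is $-1/(4\sqrt m)$, and each link contributes at most $\zeta/\sqrt m$. This gives the first claim.

For the second, put $a_l=\ip{\phi(\theta_{c,l})}{w_{c,l}}$. Entry $\theta_{c,l-1}$ is present with probability $1/2$, so $\E\psi_{c,l}\ge(a_{l-1}-a_l)/4$. As $\psi_{c,0}=-a_0/4$, the sum over $l$ telescopes.
\end{proof}

A good model must therefore correlate with the last pointers. We show next that the protocol cannot find them in time.

\subsection{Following the Pointers Takes Many Rounds}

Fix a chain and drop its index. For $0\le t\le T$, \emph{segment} $t$ consists of the links $t\tau+1,\dots,(t+1)\tau$. A client \emph{holds} a link if it has a record of that link's type. We call the record types \emph{regular} if the following conditions hold.
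\begin{enumerate}
\item[(i)] For each segment, every client has fewer than $\tau$ records whose types occur in it. In particular, every client misses a link in every segment.
\item[(ii)] For any two consecutive segments, at least $2h$ clients hold no link in either.
\end{enumerate}
For one client and one segment, (i) fails with probability at most $(n\tau/\Lambda)^\tau\le12^{-\tau}$. The number of records with types in two given segments is binomial with mean at most $\kappa N/6$, so it reaches $\kappa N$ with probability at most $2^{-\kappa N}$. For large $N$, it follows that
\begin{equation}\label{eq:regular}
\Pr[\text{not regular}]\le(T+1)(N^{-5/2}+2^{-\kappa N})\le1/(16Q).
\end{equation}

\begin{lem}\label{lem:pointer}
Condition on regular types, and on the permutations and tables of all other chains. In any $(h,\rho)$-private protocol with $T$ steps, the law of $\theta_{Q-1}$ given the server's view has expected total variation distance at most $1/(16Q)$ from the uniform law.
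\end{lem}

\begin{proof}
Let $\pi$ denote the permutations of this chain. Given $\pi$, the $\omega_i$ are independent, and we write $\sP_\pi$ for their joint law. Let $U$ be uniform on $[M]$ and independent of everything else. Define
\[
\Delta(S,t,l)=\TV\big((V_S^t,\pi_{>l},\theta_l),\,(V_S^t,\pi_{>l},U)\big).
\]
Applying $\pi_{l+1}$ to the last coordinate shows that $\Delta(S,t,l)$ is nonincreasing in $l$.

Let $\mathcal S_t$ be the family of all sets $S$ of at most $h$ parties such that some link of segment $t$ is held by no member of $S$. Put
\[
e_t=\max_{S\in\mathcal S_t}\Delta(S,t,(t+1)\tau).
\]
If $S$ misses link $l$, then $\pi_l$ is independent of the pair consisting of $V_S^0$ and the other permutations. Hence $e_0=0$. We will show that
\begin{equation}\label{eq:recursion}
e_t\le8N^3(e_{t-1}+\eta),\qquad1\le t\le T.
\end{equation}
This gives $e_T\le(9N^3)^T\eta\le1/(16Q)$. The server alone forms a set in $\mathcal S_T$, so the lemma follows.

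Fix $S\in\mathcal S_t$ and a link $l$ of segment $t$ that $S$ misses. Let $J$ be the set of clients that hold $l$. By (ii), there are disjoint sets $A$ and $B$ of $h-1$ clients each, holding no link in segments $t-1$ and $t$, with $B\cap S=\emptyset$. Thus $S$ lies outside $B\cup J$. By (i), both $A+j$ and $B+j$ belong to $\mathcal S_{t-1}$ for every $j\in J$.

Draw an independent uniform $u\in[M]$. For $j\in J$, let $\sP_j'$ be the law of $\omega_j$ given $\pi$, conditioned on the entries $\theta_{l-1}$ and $u$ being erased from all of its tables for link $l$. Define $\sP^j_{\pi,u}$ and $\sP^J_{\pi,u}$ as in Lemma~\ref{lem:hybrid}.

\emph{Step 1: erasing the two entries at one client.} Let $H$ be $A+j$ or $B+j$. We claim that
\begin{equation}\label{eq:single}
\E_{\pi,u}\TV(V_{-H}^t;\sP^j_{\pi,u},\sP_\pi)\le2N^2(e_{t-1}+\eta).
\end{equation}
Client $j$ has $s<\tau$ tables for link $l$, in distinct records. Let $Z\in\{0,1\}^{s\times M}$ indicate which of their entries are present, with rows $Z^1,\dots,Z^s$ and columns $Z_1,\dots,Z_M$. Let $X$ be all the other input data of $H$. Under the true law, set $Y=(\pi,X,V^t_{-H})$ and
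\[
D(v,v')=\big|\Pr[Z_v=Z_{v'}=0\mid Y]-\Pr[Z_v=Z_{v'}=0]\big|\in[0,1].
\]
The event that defines $\sP_j'$ has probability at least $4^{-\tau}\ge1/(4N^2)$. By Bayes' rule and Jensen's inequality, the left side of \eqref{eq:single} is at most $2N^2\,\E D(\theta_{l-1},u)$.

By the rectangle property, the law of $Z$ given $Y$ depends only on $X$, on $\pi_l$, on the messages that enter $H$ up to step $t-1$, and on the messages that leave $H$ up to step $t$. All of these are determined by $(V_H^{t-1},\pi_l)$, and hence so is the whole function $D$. Since $l-1\ge t\tau$ and $H\in\mathcal S_{t-1}$, we obtain
\[
\E D(\theta_{l-1},u)\le\E D(U,u)+\Delta(H,t-1,l-1)\le\E D(U,u)+e_{t-1}.
\]

Privacy bounds the remaining term, by an information argument as in \citet{mmprtv}. The rows of $Z$ are independent of each other and of $(\pi,X)$. Therefore
\begin{equation}\label{eq:info}
I(Z;Y)\le\sum_{a=1}^sI\big(Z^a;V^t_{-H}\mid\pi,X,(Z^{a'})_{a'\ne a}\big)\le\tau\rho.
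\end{equation}
The last step holds because changing $Z^a$ changes one record, and mutual information is at most the largest KL divergence between two conditional laws.

The columns of $Z$ are also independent. For any perfect matching of $[M]$, the sum of $I(Z_v,Z_{v'};Y)$ over its pairs is thus at most $\tau\rho$. The average over all pairs $v\ne v'$ is then at most $2\tau\rho/M$. Pinsker's inequality and $\Pr[U=u]=1/M$ give $\E D(U,u)\le\eta$, which proves \eqref{eq:single}.

\emph{Step 2: erasing them at all clients.} For each $(\pi,u)$, apply Lemma~\ref{lem:hybrid} to the first $t$ steps of the protocol. Together with \eqref{eq:single}, this yields
\begin{equation}\label{eq:all}
\E_{\pi,u}\TV(V_S^t;\sP^J_{\pi,u},\sP_\pi)\le4N^3(e_{t-1}+\eta).
\end{equation}

\emph{Step 3: redirecting the pointer.} Obtain $\pi'$ from $\pi$ by exchanging the values of $\pi_l$ at $\theta_{l-1}$ and $u$. The pair $(\pi',u)$ has the same law as $(\pi,u)$. Moreover $\sP^J_{\pi',u}=\sP^J_{\pi,u}$, since under these laws no table contains either entry. Using \eqref{eq:all} twice gives
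\[
\E\,\TV(V_S^t;\sP_{\pi'},\sP_\pi)\le8N^3(e_{t-1}+\eta).
\]
Consider the triple $(V_S^t,\pi_{>l},\pi_l(u))$. If the view is drawn under $\sP_{\pi'}$, the triple has the law of $(V_S^t,\pi_{>l},\theta_l)$, because $\pi_l(u)$ is the $l$th pointer of $\pi'$. If the view is drawn under $\sP_\pi$, the triple has the law of $(V_S^t,\pi_{>l},U)$. Hence $\Delta(S,t,l)\le8N^3(e_{t-1}+\eta)$, and monotonicity in $l$ gives \eqref{eq:recursion}.
\end{proof}

\begin{thm}\label{thm:lower}
For every $\gamma<1/2$ there are $c,C>0$ with the following property. Let $N\ge C$, $1\le h\le\gamma N$, $1\le R\le N$, $\beta\in(0,\infty]$, and
\[
d\ge C(n+R)R^2\log^3N\,\big(R\log N+\log(1+\rho)\big).
\]
Then there is a loss as in Assumption~\ref{ass} such that every $(h,\rho)$-private SecAgg protocol with $R$ rounds satisfies, for some $\mathcal D$,
\[
\E\ex(\hat w)\ge c\,\min\Big\{\frac1{\sqrt n\,R\log^{3/2}N},\ \frac\beta{nR^2\log^3N}\Big\}.
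\]
\end{thm}

\begin{proof}
The condition on $d$ ensures $d\ge md_0$, and any further coordinates are left unused. We first treat $\beta=\infty$.

Let $\xi_c$ be the conditional expectation of $\phi(\theta_{c,Q-1})$ given the server's view. Every probability vector $q$ on $[M]$ satisfies
\[
\Big\|\sum_uq(u)\phi(u)\Big\|^2\le\zeta+\max_uq(u)\le\zeta+\frac1M+\TV(q,\text{uniform}).
\]
By Jensen's inequality, Lemma~\ref{lem:pointer}, \eqref{eq:eta} and \eqref{eq:regular}, we get $\E\|\xi_c\|^2\le1/(4Q)$. Since $\|\hat w\|\le1$,
\[
\E\sum_c\ip{\phi(\theta_{c,Q-1})}{\hat w_{c,Q-1}}=\E\sum_c\ip{\xi_c}{\hat w_{c,Q-1}}\le\sqrt{\frac K{4Q}}=\frac{\sqrt m}{2Q}.
\]
Lemma~\ref{lem:geometry} now gives $\E F(\hat w)\ge-1/(8Q\sqrt\Lambda)$. On average over the permutations, and hence for some choice of them, the excess risk is at least
\[
\Delta_0:=\frac1{16Q\sqrt\Lambda}\ge\frac c{\sqrt n\,R\log^{3/2}N}.
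\]

For $\beta<\infty$, let $s=\min\{1,\beta\Delta_0\}$ and use the loss $\min_v sf(v;z)+\frac\beta2\|v-w\|^2$ on the same records. It is convex, $1$-Lipschitz and $\beta$-smooth, and it lies between $sf-s^2/(2\beta)$ and $sf$. The first part applies to every private protocol on these records. The excess risk for the new loss is therefore at least
\[
s\Delta_0-\frac{s^2}{2\beta}\ge\tfrac12\min\{\Delta_0,\beta\Delta_0^2\}.\qedhere
\]
\end{proof}

\section{The Round Complexity}

Let $R^*(\alpha)$ be the least $R$ such that every loss as in Assumption~\ref{ass} has an $(h,\rho)$-private, $R$-round SecAgg protocol with $\E\ex(\hat w)\le\alpha$ for all $\mathcal D$. Together, the last two sections give our main result.

\begin{thm}\label{thm:main}
For every $\gamma<1/2$ there are $c,C>0$ with the following property. Let $N\ge C$, $1\le h\le\gamma N$, $0<\rho\le N$ and $C\alpha_0\le\alpha\le1/2$. Define $R_0$ by \eqref{eq:R0}, and suppose $d\ge(n+R_0)R_0^3$. Then
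\[
\frac{c\,R_0}{\log^{3/2}N}\ \le\ R^*(\alpha)\ \le\ C\big(R_0+\log^2(1/\alpha)\big).
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} applied to a small constant multiple of $\alpha$.

For the lower bound, let $R=\lfloor cR_0/\log^{3/2}N\rfloor$. We may assume $R\ge1$. Since $\alpha\ge1/\sqrt{Nn}$, we have $R\le R_0\le\sqrt N$. For small $c$, the dimension condition of Theorem~\ref{thm:lower} holds, because $\rho\le N$ and $R^3\log^4N\le c^3R_0^3$. Furthermore,
\[
\frac1{\sqrt n\,R\log^{3/2}N}\ge\frac1c\max\big\{\alpha,\sqrt{\alpha/\beta}\big\}.
\]
For small $c$, the risk bound in Theorem~\ref{thm:lower} therefore exceeds $\alpha$, so $R^*(\alpha)>R$.
\end{proof}

\begin{example}[Smooth losses]
Let $\beta=\rho=1$, $h=\lfloor N/3\rfloor$ and $d\le Nn$. A trusted curator achieves risk of order $1/\sqrt{Nn}$. An accelerated method that aggregates one gradient per round uses order $(Nn)^{1/4}$ rounds to match it. Our protocol matches it in $O((N/n)^{1/4}+\log^2(Nn))$ rounds. For $d\ge2N$, no protocol improves on this by more than logarithmic factors.
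\end{example}

\begin{example}[Nonsmooth losses]
We always have $R_0\le\sqrt N$ when $\alpha\ge\alpha_0$. For $h=\Omega(N)$, the risk of a trusted curator is thus reached in $O(\sqrt N+\log^2(Nn))$ rounds, for every convex Lipschitz loss and in every dimension.
\end{example}

\section{Discussion}

For convex learning from i.i.d.\ data, local optimization over $n$ records reduces the number of SecAgg rounds by a factor of about $\sqrt n$, at only a constant-factor cost in risk. This gives a condition of the kind sought by \citet{heikkila}, although for a proximal method with control variates rather than for plain federated averaging. When most clients may collude, the saving is the largest possible in high dimension, up to logarithmic factors.

The lower bound has limits. It is information-theoretic, so it does not cover protocols whose privacy rests on cryptography beyond the aggregator. Its losses have very long descriptions, and structured losses may need fewer rounds. For approximate DP it requires a small $\delta$ (Appendix~\ref{app:adp}). Its dimension condition leaves part of the nonsmooth range open, including whether $\sqrt N$ rounds are needed when $\rho=1$ and $d=Nn$. The last two limits come from the factor $8N^3$ per step in \eqref{eq:recursion}, and we do not know whether that factor can be removed.

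\appendix
\section{Appendix}

\subsection{The Accelerated Method Used by the Server}\label{app:acc}

The server runs a standard accelerated stochastic gradient method \citep{lan}. We include the analysis to fix the constants. Let $a_t=t/(4\lambda)$, $A_t=a_1+\dots+a_t$ and $x_0=m_0=u$. For $t=1,\dots,T$, set
\[
q_t=\frac{A_{t-1}x_{t-1}+a_tm_{t-1}}{A_t},\qquad m_t=m_{t-1}-a_t\big(\nabla G(q_t)+\xi_t\big),\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tm_t}{A_t}.
\]

\begin{lem}\label{lem:acc}
Let $G$ be convex and $2\lambda$-smooth, with minimiser $x^\circ$. Suppose that, given the past, each $\xi_t$ has mean zero and second moment at most $\nu^2$. Then
\[
\E G(x_T)-G(x^\circ)\le\frac{4\lambda\|u-x^\circ\|^2}{T^2}+\frac{T\nu^2}{4\lambda}.
\]
\end{lem}

\begin{proof}
Write $g_t=\nabla G(q_t)$. We have $x_t=q_t-(a_t^2/A_t)(g_t+\xi_t)$ and $a_t^2/A_t\le1/(2\lambda)$. Given the past, smoothness, convexity and expanding a square yield, respectively,
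\begin{align*}
A_t\E G(x_t)&\le A_tG(q_t)-\tfrac12a_t^2\|g_t\|^2+\tfrac12a_t^2\nu^2,\\
A_tG(q_t)&\le A_{t-1}G(x_{t-1})+a_tG(x^\circ)+a_t\ip{g_t}{m_{t-1}-x^\circ},\\
\tfrac12\E\|m_t-x^\circ\|^2&\le\tfrac12\|m_{t-1}-x^\circ\|^2-a_t\ip{g_t}{m_{t-1}-x^\circ}+\tfrac12a_t^2(\|g_t\|^2+\nu^2).
\end{align*}
Thus $A_t(G(x_t)-G(x^\circ))+\frac12\|m_t-x^\circ\|^2$ grows by at most $a_t^2\nu^2$ in expectation in step $t$. Finally, $A_T\ge T^2/(8\lambda)$ and $\sum_ta_t^2/A_T\le T/(4\lambda)$.
\end{proof}

\subsection{From Real Vectors to Finite Groups}\label{app:finite}

We use two known facts about the discrete Gaussian with scale $\varsigma\ge1/2$. It has mean zero and variance at most $\varsigma^2$ \citep{cks}. Adding the sum of $h$ independent copies to each coordinate of a $\mathbb Z^d$-valued query with $\ell_2$-sensitivity $s'$ is $\frac12\epsilon^2$-zCDP, where $\epsilon=s'/(\sqrt h\,\varsigma)+10h\sqrt d\,e^{-\pi^2\varsigma^2}$ \citep{kls}.

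To contribute $v\in\W$ to a noisy average, a client computes $\lfloor\Gamma v+U\rfloor$, with $U$ uniform on $[0,1)^d$. It adds discrete Gaussian noise of scale $4\Gamma\sigma$ and reduces the result modulo an integer $q$. For each fixed $U$, the sensitivity is at most $\Gamma s+\sqrt d$. For large $\Gamma$ we therefore have $\epsilon\le\sqrt{2\rho/T}$, so the round is $\rho/T$-zCDP. Averaging over $U$ and reducing modulo $q$ preserve this guarantee.

Before the reduction, the error of the rescaled average has conditional mean zero. For large $\Gamma$, its second moment is at most $17$ times \eqref{eq:noise}. The risk analysis uses no other property of the noise. All contributed vectors lie in $\W$, so by Chebyshev's inequality we can choose $q$ such that, with probability at least $1-\alpha$, no sum wraps around. This adds at most $2\alpha$ to the risk.

Both $\Gamma$ and $q$ can be taken polynomial in $N,n,d,\rho$ and $1/\rho$, so each message has $\tilde O(d)$ bits. The server only needs to broadcast the sums, from which the clients can compute all public values.

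\subsection{The Lower Bound under Approximate DP}\label{app:adp}

Theorem~\ref{thm:lower}, with $\rho=4$ in the dimension condition, also holds when the views in Definition~\ref{def:private} are only $(1,\delta)$-DP with $\delta\le N^{-CR}$.

Privacy enters the proof only through \eqref{eq:info}. In one term of that sum, let $r\le2^M$ be the density of the joint law of $(Z^a,V^t_{-H})$ with respect to the product of its marginals. Let $\E_0$ denote expectation under that product. DP and convexity give $\E_0(r-e)_+\le\delta$, so $\E_0[r\mathbf 1\{r>e^2\}]\le2\delta$. The mutual information is thus $\E_0[r\log r]\le2+2M\delta$. This is at most $4$ when $\delta\le1/M$, and $M\le N^{CR}$.

\end{document}
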